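\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\obs{\mathrm{obs}}
\def\Bin{\mathrm{Bin}}
\def\defeq{\stackrel{\mathrm{def}}{=}}
\def\eps{\epsilon}
\newcommand\cI{\mathcal{I}}
\newcommand\cT{\mathcal{T}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}

\title{Lower Bounds and Fast Algorithms for Exact Confidence Sets in Unbalanced Bernoulli Experiments with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the exact confidence set for the average treatment effect obtained by inverting two-sided Horvitz--Thompson randomization tests in a Bernoulli experiment with $n$ units and binary outcomes. When the treatment probability $p$ is $1/2$, this set is an interval and $O(\log n)$ tests find it; for other $p$, the best known bound is $O(n^2)$ tests \citep{zhang2026}.
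For every fixed rational $p\ne 1/2$, we show that the set has $\Theta(\sqrt n)$ connected components in the worst case over the data and the confidence level $1-\alpha$. In the oracle model in which binary search solves the balanced case, $\Omega(n)$ queries are necessary. Both lower bounds use exponentially small $\alpha$.
For the same $p$ and all $\alpha\le 1/2$, we give an algorithm that reads the observed counts and computes the set with $O(\log^2 n+\sqrt{\min\{n,\log(2/\alpha)\}})$ tests. Hence $\Theta(\sqrt n)$ tests are necessary and sufficient in the worst case for algorithms that support each component by an accepted test.
\end{abstract}

\section{Introduction}

In a randomized experiment, the assignment mechanism alone can justify a confidence statement about the treatment effect. If outcomes are binary, there are finitely many ways to fill in the unobserved outcomes. One can test each of them and keep the effects that survive. The resulting confidence set is valid at every sample size, but computing it directly takes many tests.

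\citet{zhang2026} showed that almost all of these tests can be skipped when treatment is assigned by a fair coin: the set is an interval, and $O(\log n)$ tests locate its endpoints. Many experiments use a biased coin, for instance when a treatment is costly or a product change is shown to a small share of users. For these, Zhang's bound is $O(n^2)$ tests.

In this paper, we ask how much of this gap can be closed. For a fixed rational treatment probability other than $1/2$, we show that $O(\log^2 n)$ tests suffice at any fixed confidence level of at least $50\%$. However, the balanced guarantee holds uniformly over confidence levels, and this uniformity does not extend. As the level approaches one, the set can break into as many as $\Theta(\sqrt n)$ pieces.

\subsection{Problem Setup and Background}

There are $n\ge2$ units. Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)\in\{0,1\}$, receives an assignment $Z_i\in\{0,1\}$, and reveals $Y_i^{\obs}=Y_i(Z_i)$. Under the \emph{Bernoulli design}, the $Z_i$ are independent with $\Pr(Z_i=1)=p\in(0,1)$. We write $q=1-p$ and call the design \emph{balanced} if $p=1/2$. The average treatment effect (ATE) and its Horvitz--Thompson estimator are
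\[
\tau\defeq\frac1n\sum_{i=1}^n\bigl(Y_i(1)-Y_i(0)\bigr),\qquad
T\defeq\frac1n\sum_{i=1}^n\left(\frac{Z_iY_i(1)}{p}-\frac{(1-Z_i)Y_i(0)}{q}\right).
\]
Let $N_{yz}$ count the units with observed outcome $y$ and assignment $z$. The observed estimate satisfies $nT^{\obs}=N_{11}/p-N_{10}/q$, and the data confine $\tau$ to the grid
\[
\cT=\{k/n:\ k=k_0,\dots,k_0+n\},\qquad k_0\defeq-N_{01}-N_{10}.
\]

\subsection{Exact Confidence Sets from Randomization Tests}

A \emph{completion} specifies the $n$ missing outcomes. Its \emph{table} $v=(v_{11},v_{10},v_{01},v_{00})$ counts the units of each type $(Y_i(1),Y_i(0))$, and its ATE is $\tau(v)=(v_{10}-v_{01})/n$. A table is \emph{feasible} if it comes from a completion. One \emph{randomization test} is one evaluation of the $p$-value
\[
P(v)\defeq\Pr\bigl(|T-\tau(v)|\ge|T^{\obs}-\tau(v)|\bigr),
\]
where $T$ is computed from $v$ and a fresh assignment. The test accepts if $P(v)\ge\alpha$. Following \citet{rigdon2015} and \citet{zhang2026}, the exact $(1-\alpha)$ confidence set is
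\[
\cI_\alpha\defeq\{\tau_0\in\cT:\ p_{\max}(\tau_0)\ge\alpha\},\qquad
p_{\max}(\tau_0)\defeq\max\{P(v):\ v\text{ feasible},\ \tau(v)=\tau_0\}.
\]
A \emph{component} of $\cI_\alpha$ is a maximal run of consecutive grid points in it.

\subsubsection{Computational Challenge and Previous Works}

Under complete randomization, the original procedure of \citet{rigdon2015} takes $O(n^4)$ tests. For equal group sizes, \citet{li2016} prove that the set is an interval and compute it with $O(n^2)$ tests. \citet{aronow2025} lower this to $O(n\log n)$ and obtain $O(n^2)$ for unequal groups.

The balanced Bernoulli algorithm of \citet{zhang2026} rests on two facts. First, $p_{\max}$ is monotone on each side of $T^{\obs}$. Second, the randomization distribution is unimodal, so the maximum defining $p_{\max}(\tau_0)$ is attained at one of two most dispersed tables. Zhang notes that this structure fails for $p\ne1/2$. His algorithm for that case visits every feasible table, with a stated cost of $O(n^2)$ tests and $O(n^3\log n)$ time. Other recent finite-sample methods for unbalanced designs use concentration inequalities \citep{sandoval2026,freidling2026} or adjust Fisher's test \citep{sudijono2026}; they do not compute $\cI_\alpha$.

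It is well known that inverting a two-sided test for a discrete distribution can leave gaps \citep{blaker2000,fay2010}. We know of no earlier result on how the number of gaps in $\cI_\alpha$ grows.

\subsection{Our Results}

Throughout, $p$ is fixed, all constants may depend on $p$, and
\[
L\defeq\log(2/\alpha).
\]
Our first theorem determines the largest possible number of components when $p$ is rational.

\begin{theorem}\label{thm:components}
Fix $p\ne1/2$.
\begin{enumerate}
\item[(a)] For all data and all $\alpha\in(0,1)$, the set $\cI_\alpha$ has $O(\sqrt{\min\{n,L\}})$ components. It has $O(1)$ components if $\min\cT\le T^{\obs}\le\max\cT$.
\item[(b)] If $p$ is rational, there is $c>0$ such that, for every $n$ and every $\alpha\in[e^{-cn},1)$, some data give at least $c\sqrt L$ components.
\end{enumerate}
\end{theorem}

We next consider the oracle model behind Zhang's $\Omega(\log n)$ lower bound. An algorithm that knows the counts and $\alpha$ could simulate any oracle, so we specify what is visible. A \emph{search procedure} is given $n$, $p$, the grid $\cT$, and the order of $T^{\obs}$ relative to the grid points. It learns more only by querying the bit $\mathbf 1\{p_{\max}(\tau_0)\ge\alpha\}$ at points $\tau_0\in\cT$. It may be randomized, and it must output $\cI_\alpha$ with probability at least $2/3$. For $p=1/2$, Zhang's binary search is such a procedure and makes $O(\log n)$ queries.

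\begin{theorem}\label{thm:oracle}
Fix $p\neq1/2$.
\begin{enumerate}
\item[(a)] For every large $n$ there is an $\alpha$ at which every search procedure needs $\Omega(\sqrt n)$ queries in the worst case over the data, even if it is told $\alpha$.
\item[(b)] If $p$ is rational, every search procedure needs $\Omega(n)$ queries in the worst case over the data and $\alpha$.
\end{enumerate}
\end{theorem}

In the setting of part (b), querying the whole grid is therefore optimal up to a constant factor. An algorithm that uses the observed counts can do better. Call an algorithm \emph{certifying} if, for each component of its output, it runs a test that accepts a feasible table whose ATE lies in that component. Zhang's algorithms are certifying.

\begin{theorem}\label{thm:algorithm}
Fix $p\ne1/2$. A deterministic certifying algorithm computes $\cI_\alpha$ from the observed counts, for every $\alpha\le1/2$, with $O(n)$ randomization tests. If $p$ is rational, it uses
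\[
O\bigl(\log^2n+\sqrt{\min\{n,L\}}\bigr)
\]
tests, and its running time is this quantity times $O(n\log n)$.
\end{theorem}

Time is measured in the unit-cost model, with $\exp$ and $\log$ counted as single operations. A certifying algorithm runs at least one test per component, so Theorems~\ref{thm:components}(b) and~\ref{thm:algorithm} give matching bounds.

\begin{corollary}
For fixed rational $p\neq1/2$, the optimal number of tests for a certifying algorithm, in the worst case over the data and $\alpha\le1/2$, is $\Theta(\sqrt n)$.
\end{corollary}

Two effects produce the lower bounds. First, the randomization distribution is skewed when $p\neq1/2$. For suitable data, $p_{\max}$ then tends to \emph{increase} as $\tau_0$ moves away from $T^{\obs}$, up to a peak of width about $\sqrt n$ in the interior of the grid. Second, one grid step moves the far threshold of the two-sided test by $2/n$. For rational $p$, the statistic lies on a lattice, and $2/n$ is a multiple of the lattice spacing only if $p=1/2$. Otherwise $p_{\max}$ oscillates by a constant factor, and it crosses a suitable $\alpha$ again and again near the peak.

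The polynomial lower bounds use exponentially small $\alpha$ and data for which $T^{\obs}$ lies outside the range of $\cT$. They limit worst-case guarantees and do not describe typical experiments. We have not optimized the constants in the algorithm, and for irrational $p$ we do not determine the order of the number of components.

\paragraph{Roadmap.}
Section~\ref{sec:tools} introduces greedy tables and two tail estimates. Section~\ref{sec:upper} proves Theorems~\ref{thm:components}(a) and~\ref{thm:algorithm}. Section~\ref{sec:lower} constructs the hard instances and proves Theorems~\ref{thm:components}(b) and~\ref{thm:oracle}. Section~\ref{sec:example} gives a small example at the $95\%$ level. Deferred proofs appear in Appendix~\ref{sec:appendix}.

\section{Greedy Tables and Tail Estimates}
\label{sec:tools}

Swapping the names of the two arms negates $T$ and $\tau$ and replaces $p$ by $q$. We therefore assume $p<1/2$ from now on. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

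We call the integer $k=n\tau_0$ a \emph{candidate} and write $p_{\max}(k)$ for $p_{\max}(\tau_0)$. The candidate is \emph{accepted} if $p_{\max}(k)\ge\alpha$. A \emph{maximizer} at $k$ is a feasible table attaining $p_{\max}(k)$. Put $t\defeq nT^{\obs}$ and $\Delta_k\defeq|k-t|$.

\subsection{The Centered Statistic}

Give unit $i$ the weight $w_i=Y_i(1)/p+Y_i(0)/q$, and let $m(v)=\sum_iw_i$. The nonzero weights are $1/q$, $1/p$, and their sum $1/(pq)$; all exceed one. Then
\[
n(T-\tau(v))=S_v\defeq\sum_iw_i(Z_i-p),\qquad P(v)=\Pr(|S_v|\ge\Delta_k).
\]
We have $-p\,m(v)\le S_v\le q\,m(v)$, and the observed assignment gives $S_v=t-k$. So every table feasible at $k$ satisfies
\begin{equation}\label{eq:range}
\Delta_k\le q\,m(v),\qquad\text{and}\qquad \Delta_k\le p\,m(v)\ \text{ if }k\ge t.
\end{equation}
The observed assignment also shows that $P(v)\ge p^n$. Hence $\cI_\alpha=\cT$ when $\alpha\le p^n$, and we may assume $L=O(n)$ in all upper bounds.

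Define
\[
\lambda(u)=\log(q+pe^u)-pu,\qquad b(u)=\frac{pe^u}{q+pe^u},\qquad G(u)=u\lambda'(u)-\lambda(u).
\]
Then $\lambda'=b-p$ and $\lambda''=b(1-b)$. The function $G$ vanishes at $0$ and is strictly increasing on $[0,\infty)$. Since $p<1/2$, we have $\lambda''(u)>\lambda''(-u)$ for $u>0$, and integrating twice gives
\begin{equation}\label{eq:skew}
\lambda(u)>\lambda(-u)\qquad(u>0).
\end{equation}
Let $u^\circ>0$ solve $b(u^\circ)=2p$, and set $\theta_1=\max\{1,u^\circ\}$.

The cumulant generating function of $S_v$ is $\Lambda_v(\theta)=\sum_i\lambda(\theta w_i)$. Under the tilted law $\Pr_\theta$, the $Z_i$ are independent with success probabilities $b(\theta w_i)$, and $S_v$ has mean $\Lambda_v'(\theta)$ and variance $\sigma^2=\Lambda_v''(\theta)$. We always have $\sigma^2=O(m(v))$ and $\Lambda_v'''(\theta)=O(m(v))$, and $\sigma^2\asymp m(v)$ when $|\theta|\le\theta_1$. We use three standard facts for $m(v)>0$:
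\begin{align}
&\Pr(S_v\ge x)=e^{\Lambda_v(\theta)-\theta x}\,\E_\theta\bigl[e^{-\theta(S_v-x)}\mathbf 1\{S_v\ge x\}\bigr],\label{eq:tilt}\\
&\sup_z\bigl|\Pr\nolimits_\theta(S_v\le\Lambda_v'(\theta)+\sigma z)-\Phi(z)\bigr|\le C/\sigma,\label{eq:be}\\
&\Pr(|S_v|\ge x)\le2e^{-cx^2/m(v)}\qquad(x\ge0).\label{eq:hoeffding}
\end{align}
These are the change of measure, the Berry--Esseen theorem for independent bounded summands \citep[Chapter XVI]{feller1971}, and the inequality of \citet{hoeffding1963}. Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

\subsection{The Most Dispersed Table}

Start from the completion in which each missing $Y_i(1)$ is $0$ and each missing $Y_i(0)$ is $1$. Its candidate is $k_0$. To \emph{switch} a unit is to flip its missing outcome. A switch raises the candidate by one and does not decrease $T$ under any assignment; this coupling is due to \citet{li2016}. The completions at $k$ correspond to the sets of $k-k_0$ switched units. We order the units in four classes:
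\[
\begin{array}{|c|c|c|c|}
\hline
\text{Class}&\text{Size}&\text{Change of type}&\text{Change of weight}\\ \hline
1&N_{10}&(0,1)\to(1,1)&1/q\to1/(pq)\\
2&N_{00}&(0,0)\to(1,0)&0\to1/p\\
3&N_{01}&(0,1)\to(0,0)&1/q\to0\\
4&N_{11}&(1,1)\to(1,0)&1/(pq)\to1/p\\ \hline
\end{array}
\]
Given a table, the number of switches in class 1 determines the numbers in the other classes. Checking feasibility thus amounts to intersecting four integer intervals, which takes constant time.

The \emph{greedy table} $g_k$ switches the first $k-k_0$ units in this order. It plays the role of the lexicographically largest table of \citet{zhang2026}. We write $m_k=m(g_k)$ and $\Lambda_k=\Lambda_{g_k}$, and abbreviate other quantities attached to $g_k$ in the same way. For $v$ feasible at $k$, let $d(v)=\|v-g_k\|_1$. Since $k$, $v_{11}$, and $v_{10}$ determine $v$, only $O(1+D^2)$ tables at $k$ have $d(v)\le D$.

An \emph{exchange} undoes one switch and switches a unit of an earlier class instead. We write $X\preceq X'$ if $\E F(X)\le\E F(X')$ for every convex $F$.

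\begin{lemma}\label{lem:greedy}
Let $X$ and $X'$ be the contributions of the two affected units to the centered statistic before and after an exchange. Then $X\preceq X'$, and $X'$ has strictly larger variance. Moreover, $\Lambda_k(\theta)$ is concave in $k$, and every $v$ feasible at $k$ satisfies
\[
m(v)\le m_k\le m(v)+Cd(v),\qquad
\Lambda_v(\theta)\le\Lambda_k(\theta)-c\,d(v)\min\{\theta^2,1\}\quad(\theta\in\mathbb R).
\]
\end{lemma}

\begin{proof}
Put $x=1/p$ and $y=1/q$. An exchange between classes 1 and 2, or between 3 and 4, changes the two weights from $\{x,y\}$ to $\{x+y,0\}$. The other four exchanges are
\[
\{0,0\}\to\{x,y\},\quad \{y,0\}\to\{y,x+y\},\quad \{x,0\}\to\{x,x+y\},\quad \{x,y\}\to\{x+y,x+y\}.
\]
So each exchange consists of one or two operations of the following kinds.

The first kind replaces a zero weight by some $w>0$. It adds an independent centered term, so it increases the variance and is increasing for $\preceq$ by Jensen's inequality. It adds $\lambda(\theta w)\ge c\min\{\theta^2,1\}$ to $\Lambda$.

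The second kind merges $\{x,y\}$ into $\{x+y,0\}$. With $z=-p(x+y)$, it changes $\E F$ by
\[
pq\,[F(z+x+y)-F(z+x)-F(z+y)+F(z)]\ge0 .
\]
It adds $2pqxy$ to the variance and $\int_0^{\theta x}\!\int_0^{\theta y}\lambda''(u+u')\,du'\,du\ge c\min\{\theta^2,1\}$ to $\Lambda$.

Neither operation lowers $m$. A completion with table $v$ reaches $g_k$ through a sequence of exchanges, and the sequence has length at least $d(v)/4$. This gives the inequalities; $m_k\le m(v)+Cd(v)$ holds because the weights are bounded. Finally, the calculation shows that a switch in an earlier class increases $\Lambda$ by more than a switch in a later class. This is concavity in $k$.
\end{proof}

\subsection{Two Tail Estimates}

The next two lemmas hold for tables with any number of units, feasible or not. They are versions of classical estimates: compare Cram\'er's theorem \citep[Chapter XVI]{feller1971} and the binomial bounds of \citet{zubkov2013} for the first, and \citet{odlyzko1985} for the second. We prove the forms we need in Appendix~\ref{sec:appendix}. Define
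\[
I_v(x)=\sup_\theta\{\theta x-\Lambda_v(\theta)\},\qquad
\Psi_v(x)=\bar\Phi\bigl(\sqrt{2I_v(x)}\bigr)+\bar\Phi\bigl(\sqrt{2I_v(-x)}\bigr).
\]

\begin{lemma}\label{lem:cramer}
There are constants $\eps_0,C_0>0$ such that the following holds for every table with $m=m(v)>0$. If $|x|\le\eps_0m$, the solution of $\Lambda_v'(\theta)=x$ satisfies $|\theta|\le1$ and $|\theta|\asymp|x|/m$, and $I_v(x)\asymp x^2/m$. If $C_0\le y\le\eps_0m$, then
\[
\Pr(|S_v|\ge y)\le\Psi_v(y-C_0),\qquad \Psi_v(y)\le\Pr(|S_v|\ge y-C_0).
\]
\end{lemma}

When $p$ is rational, write $p=r/s$ in lowest terms and put
\[
h\defeq\frac{s}{r(s-r)}.
\]
The nonzero weights are then $hr$, $h(s-r)$, and $hs$. Both $nT$ and $t$ lie in $h\Z$, so $S_v$ lies in the coset $h\Z-(v_{10}-v_{01})$.

\begin{lemma}\label{lem:local}
Let $p$ be rational. There is a constant $K$ such that the following holds whenever $m=m(v)\ge K$ and at least two of $v_{11},v_{10},v_{01}$ are at least $K\log m$. For $|\theta|\le\theta_1$ and $y$ in the coset of $S_v$,
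\[
\Pr\nolimits_\theta(S_v=y)=\frac{h\,\phi(0)}{\sqrt{\Lambda_v''(\theta)}}\left(1+O\Bigl(\frac{1+(y-\Lambda_v'(\theta))^2}{m}\Bigr)\right).
\]
Along this coset, $\Pr(S_v=y)$ is nonincreasing on $[C,\eps_0m]$ and nondecreasing on $[-\eps_0m,-C]$.
\end{lemma}

\section{Counting Components and Computing the Confidence Set}
\label{sec:upper}

Fix a sufficiently small constant $\eps<\min\{p,\eps_0\}/2$, and then a sufficiently large constant $m_0$. A candidate $k$ is \emph{small} if $m_k<m_0$. Otherwise it is
\[
\text{\emph{central} if }\Delta_k\le\eps m_k,\qquad
\text{\emph{outer} if }\eps m_k<\Delta_k\le pm_k,\qquad
\text{\emph{one-sided} if }\Delta_k>pm_k.
\]
Both $m_k$ and $\Delta_k$ are piecewise linear with $O(1)$ pieces, so the candidates of each kind form $O(1)$ runs. By \eqref{eq:range} and Lemma~\ref{lem:greedy}, there are $O(1)$ small candidates, each with $O(1)$ feasible tables. We treat the other three kinds in turn.

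\subsection{Central Candidates}

Among central candidates, monotonicity survives up to a bounded shift.

\begin{lemma}\label{lem:central}
There is a constant $C_1$ with the following properties.
\begin{enumerate}
\item[(a)] If $k,k'$ are central, lie on the same side of $t$, and satisfy $\Delta_{k'}\ge\Delta_k+C_1$, then $p_{\max}(k')\le P(g_k)$.
\item[(b)] If $k$ is central and $P(g_k)<1/2$, then $\Delta_k\ge c\sqrt{m_k}$, every maximizer $v$ has $\Delta_k\le\eps_0m(v)/2$, and some maximizer has $d(v)=O(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For central $k$ and $m_0\geq C_0/\eps$, we have $\Delta_k+C_0\le2\eps m_k$. Lemma~\ref{lem:cramer} gives
\begin{equation}\label{eq:greedylower}
P(g_k)\ge\Psi_k(\Delta_k+C_0).
\end{equation}
Take $C_1\ge4C_0$ and suppose $\Delta_k\ge C_1$. Then $I_k(\Delta_k+C_0)\le C\eps\Delta_k$. Since $\bar\Phi(z)\ge ce^{-z^2}$, we get $P(g_k)\ge ce^{-C\eps\Delta_k}$, with $c,C$ independent of $\eps$. By \eqref{eq:hoeffding}, a table with $\Delta_k>\eps_0m(v)/2$ has $P(v)\le2e^{-c\eps_0\Delta_k}$. This is less than $P(g_k)$ for small $\eps$ and large $C_1$. So whenever $k$ is central and $\Delta_k\ge C_1$, every maximizer satisfies
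\begin{equation}\label{eq:maxupper}
\Delta_k\le\eps_0m(v)/2,\qquad\text{and hence}\qquad p_{\max}(k)\le\Psi_v(\Delta_k-C_0).
\end{equation}

Now let $k,k'$ be central and on the same side of $t$, with $\Delta_{k'}\ge\max\{\Delta_k,C_1\}$. Let $v$ be a maximizer at $k'$. For either sign, let $\theta$ solve $\Lambda_k'(\theta)=\pm(\Delta_k+C_0)$, so that $|\theta|\le C\eps$. One switch changes $\Lambda(\theta)$ by at most $C\theta^2\le|\theta|/2$. Lemma~\ref{lem:greedy} therefore gives
\begin{align}
I_v(\pm(\Delta_{k'}-C_0))&\ge|\theta|(\Delta_{k'}-C_0)-\Lambda_v(\theta)\notag\\
&\ge I_k(\pm(\Delta_k+C_0))+|\theta|\Bigl(\tfrac12|k'-k|-2C_0+c\,d(v)|\theta|\Bigr).\label{eq:compare}
\end{align}
If the last bracket is nonnegative for both signs, then \eqref{eq:greedylower} and \eqref{eq:maxupper} imply $p_{\max}(k')\le P(g_k)$. This proves (a).

For (b), apply \eqref{eq:be} at $\theta=0$. For large $m_0$, the assumption $P(g_k)<1/2$ forces $\Delta_k\ge c\sqrt{m_k}\ge C_1$, so \eqref{eq:maxupper} holds. Take $k'=k$ in \eqref{eq:compare}, where now $|\theta|\ge c/\sqrt n$. If a maximizer has $d(v)\ge C\sqrt n$, the bracket is nonnegative, and so $g_k$ is also a maximizer.
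\end{proof}

Part (b) leaves $O(n)$ tables to test. For rational $p$, we shorten this list by a local version of Zhang's unimodality argument.

\begin{lemma}\label{lem:list}
Let $p$ be rational, and let $k$ be central with $P(g_k)<1/2$. In time $O(n\log n)$ one can list $O(\log^2n)$ feasible tables at $k$ that include a maximizer.
\end{lemma}

\begin{proof}
We first record a comparison principle. Let $X\preceq X'$ take values in $[-B,B]$ and in a common coset of a lattice $h'\Z$. Let $R$ be independent of them and supported on a coset of $h'\Z$. Let $\Delta>0$, and suppose the mass function of $R$, along its coset, is nonincreasing within distance $B+h'$ of $\Delta$ and nondecreasing within that distance of $-\Delta$. Then
\begin{equation}\label{eq:principle}
\Pr(|R+X|\ge\Delta)\le\Pr(|R+X'|\ge\Delta).
\end{equation}
To see this, let $F(x)=\Pr(|R+x|\ge\Delta)$ for $x$ in the coset of $X$. There are fixed points $z_+\in[\Delta-h',\Delta)$ and $z_-\in(-\Delta-h',-\Delta]$ such that
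\[
F(x+h')-F(x)=\Pr(R=z_+-x)-\Pr(R=z_--x).
\]
The right side is nondecreasing for $x\in[-B,B]$. So $F$ agrees with a convex function at these lattice points, and \eqref{eq:principle} follows.

Let $v$ be a maximizer for which $S_v$ has the largest variance, and put $\ell=K\log m_k+2$. Suppose that $v\ne g_k$ and that two of $v_{11},v_{10},v_{01}$ are at least $\ell$. A completion with table $v$ admits an exchange. Let $R$ be the contribution of the other $n-2$ units, whose total weight is $m'=m(v)-O(1)$. By Lemma~\ref{lem:central}(b), we have $\eps_0m'\ge2\Delta_k-O(1)$ and $\Delta_k\ge c\sqrt{m_0}$. So Lemma~\ref{lem:local} gives the required monotonicity of the mass function of $R$ near $\pm\Delta_k$. The contributions $X,X'$ of the two exchanged units share a coset, because both $R+X$ and $R+X'$ lie in $h\Z-k$. By Lemma~\ref{lem:greedy} and \eqref{eq:principle}, the exchange produces a maximizer of larger variance, a contradiction.

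Thus $v=g_k$, or two of the three counts are less than $\ell$. Since $v_{10}-v_{01}=k$, only $O(\ell^2)$ tables have $v_{11}<\ell$ and $\min\{v_{10},v_{01}\}<\ell$. We list the feasible ones, together with $g_k$.

In the remaining case $v_{10},v_{01}<\ell$, which leaves $O(\ell)$ choices for this pair. Condition on the assignments of the units of these two types. For any value of $v_{11}$, the statistic is then a shifted binomial variable with spacing $h'=1/(pq)$. It is unimodal with a mode of absolute value $O(\ell)$, whereas $\Delta_k\ge c\sqrt{m_k}$. For large $m_0$, we may therefore apply \eqref{eq:principle} with $X=0$ and $X'=h'(\Bin(s,p)-r)$. It shows that increasing $v_{11}$ by $s$ does not decrease $\Pr(|S_v|\ge\Delta_k)$, while it does increase the variance. So $v_{11}$ must be the largest feasible value in its residue class modulo $s$, given $v_{10}$ and $v_{01}$. This adds $O(\ell)$ tables, which a scan finds in time $O(n\ell)$.
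\end{proof}

\subsection{One-Sided Candidates}

\begin{lemma}\label{lem:onesided}
The function $p_{\max}$ is nondecreasing on the set of one-sided candidates. An accepted one-sided candidate has $m_k=O(L)$. Every maximizer at a one-sided candidate has $d(v)=O(\log m_k)$.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, a one-sided candidate has $k<t$. Every feasible table has $S_v\ge-pm_k>-\Delta_k$. Hence $P(v)=\Pr(S_v\ge\Delta_k)=\Pr(nT\ge t)$, and switches do not decrease the last probability. This proves monotonicity. By \eqref{eq:hoeffding}, $p_{\max}(k)\le2e^{-cp^2m_k}$, which proves the second claim. The third is proved in Appendix~\ref{sec:appendix}.
\end{proof}

\subsection{Outer Candidates}

Extend $m_k$ and $\Lambda_k$ to real $x\in[k_0,k_0+n]$ by linear interpolation, and put $\Delta_x=|x-t|$. Define
\[
J(x)\defeq\sup_{\theta\ge0}\{\theta\Delta_x-\Lambda_x(\theta)\}.
\]
By Lemma~\ref{lem:greedy}, $J$ is a supremum of convex functions of $x$, so it is convex. Call a real $x$ outer if it satisfies the inequalities that define outer candidates. Since $\Lambda_x'(\theta_1)\ge pm_x$ and $\Lambda_x'(\theta)\le C\theta m_x$ for $\theta\ge0$, the supremum at an outer $x$ is attained at a unique $\theta_x\in[\theta_0,\theta_1]$, where $\theta_0>0$ is a constant. Moreover,
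\[
\Lambda_x'(\theta_x)=\Delta_x,\qquad J(x)=\int_0^{\theta_x}u\Lambda_x''(u)\,du\asymp m_x.
\]
For an outer candidate, let $A(k)\defeq J(k)+\frac12\log m_k$.

\begin{lemma}\label{lem:outer}
If $k$ is outer, then $p_{\max}(k)\asymp e^{-A(k)}$, and every maximizer has $d(v)=O(1)$.
\end{lemma}

\begin{proof}
Let $\theta=\theta_k$. By \eqref{eq:be}, for a large constant $B$ and large $m_0$, the statistic $S_{g_k}$ falls in $[\Delta_k,\Delta_k+B]$ with $\Pr_\theta$-probability at least $c/\sqrt{m_k}$. So \eqref{eq:tilt} gives $P(g_k)\ge ce^{-A(k)}$.

Now let $v$ be feasible at $k$. Then $m(v)>0$ by \eqref{eq:range}, so $m(v)\geq1$. By \eqref{eq:be}, every unit interval has probability $O(m(v)^{-1/2})$ under $\Pr_{\theta}$ and under $\Pr_{-\theta}$. Apply \eqref{eq:tilt} and its analogue for the lower tail, and sum over unit intervals using $\theta\geq\theta_0$. With \eqref{eq:skew} and Lemma~\ref{lem:greedy}, this gives
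\[
P(v)\le\frac{C\bigl(e^{\Lambda_v(\theta)}+e^{\Lambda_v(-\theta)}\bigr)e^{-\theta\Delta_k}}{\sqrt{m(v)}}
\le Ce^{-A(k)}\,e^{-c\,d(v)}\sqrt{1+d(v)}.
\]
Both claims follow.
\end{proof}

So $A(k)$ decides an outer candidate unless it is within a constant of $L$. To count the undecided candidates, we show that $J$ always has substantial slope or substantial curvature.

Consider an interval of outer $x$ on which the sign of $x-t$ and the class being switched are fixed. If a switch in this class changes the weight $w$ to $w'$, then $\theta\Delta_x-\Lambda_x(\theta)$ is affine in $x$, with slope
\[
f(\theta)=\pm\theta-\lambda(\theta w')+\lambda(\theta w).
\]
Implicit differentiation of $\Lambda_x'(\theta_x)=\Delta_x$ gives
\begin{equation}\label{eq:derivatives}
\frac{d\theta_x}{dx}=\frac{f'(\theta_x)}{\Lambda_x''(\theta_x)},\qquad
J'(x)=f(\theta_x),\qquad
J''(x)=\frac{f'(\theta_x)^2}{\Lambda_x''(\theta_x)}.
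\end{equation}
Because $w\ne w'$ and $G$ is strictly increasing,
\begin{equation}\label{eq:transversal}
\theta f'(\theta)-f(\theta)=G(\theta w)-G(\theta w')\ne0\qquad(\theta>0).
\end{equation}

\begin{lemma}\label{lem:count}
For every constant $B$, only $O(\sqrt L)$ outer candidates satisfy $|A(k)-L|\le B$. If $k_0\le t\le k_0+n$, only $O(1)$ do.
\end{lemma}

\begin{proof}
Since $A(k)\asymp m_k$ and $L\geq\log2$, each such candidate has $m_k\asymp L$. So the values $J(k)$ at these candidates are $O(L)$ and differ from one another by $O(1)$.

By \eqref{eq:transversal} and compactness, there is $c_1>0$ such that $\max\{|f|,|f'|\}\ge c_1$ on $[\theta_0,\theta_1]$ for all eight choices of class and sign. The outer $x$ form $O(1)$ intervals with fixed class and sign. Split these further where $J'$ passes $-c_1$, $0$, and $c_1$. By convexity there are still $O(1)$ pieces, and $J$ is monotone on each.

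Let $k<k'$ be two of our candidates in the same piece. If $|J'|\ge c_1$ on the piece, then $k'-k=O(1)$. Otherwise $|f'(\theta_x)|\ge c_1$ on it. For $x\in[k,k']$, monotonicity gives $m_x\asymp J(x)=O(L)$, so $J''(x)\ge c/L$ by \eqref{eq:derivatives}. Since $J'$ does not change sign,
\[
c(k'-k)^2/L\le|J(k')-J(k)|=O(1).
\]
Hence $k'-k=O(\sqrt L)$.

If $k_0\le t\le k_0+n$, then $J(t)=0$. Convexity gives $|J'(x)|\ge J(x)/\Delta_x\ge c$ on every piece, so each piece contains $O(1)$ of our candidates.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:components}(a)]
On either side of $t$, consider the rejected central candidate closest to $t$, if there is one. By Lemma~\ref{lem:central}(a), only $O(1)$ central candidates beyond it are accepted. So the accepted central candidates form $O(1)$ runs. The same is true of the accepted small candidates and, by Lemma~\ref{lem:onesided}, of the accepted one-sided candidates.

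Let $k,k'$ be adjacent outer candidates. Then $J(k')\ge\theta_k\Delta_{k'}-\Lambda_{k'}(\theta_k)\ge J(k)-O(1)$, and the same holds with $k$ and $k'$ reversed. Hence $A(k')=A(k)+O(1)$. If exactly one of the two is accepted, Lemma~\ref{lem:outer} forces $|A(k)-L|=O(1)$. Lemma~\ref{lem:count} bounds the number of such pairs. Since we may assume $L=O(n)$, the theorem follows.
\end{proof}

\begin{algorithm}[t]
\DontPrintSemicolon
\SetAlgoNoLine
\KwIn{Observed counts and $\alpha\le1/2$. The constants $B,C,C_1$ depend only on $p$.}
\KwOut{The confidence set $\cI_\alpha$.}
If $\alpha\le p^n$, test one feasible table and return $\cT$.\;
\emph{Small candidates.} Test every feasible table.\;
\emph{Central candidates.} On each side of $t$, sort them by increasing $\Delta_k$, and give $k$ the bit $\mathbf 1\{P(g_k)\ge\alpha\}$. Add a dummy first entry with bit $1$ and a dummy last entry with bit $0$. By bisection, find consecutive entries $k_a,k_b$ with bits $1,0$.\;
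Accept the entries with $\Delta_k\le\Delta_{k_a}-C_1$ and reject those with $\Delta_k\ge\Delta_{k_b}+C_1$, ignoring a rule that refers to a dummy. For each remaining entry, test $g_k$. If it is rejected, test the list from Lemma~\ref{lem:list} when $p$ is rational, and all feasible tables with $d(v)\le C\sqrt n$ otherwise.\;
\emph{One-sided candidates.} Reject those with $m_k>CL$. Bisect over the others, evaluating $p_{\max}(k)$ on the feasible tables with $d(v)\le C\log m_k$.\;
\emph{Outer candidates.} Compute $\hat A(k)$ with $|\hat A(k)-A(k)|\le1$. Accept if $\hat A(k)<L-B$, and reject if $\hat A(k)>L+B$. Otherwise test the feasible tables with $d(v)\le C$.\;
In each component, pick a candidate and find an accepted table for it, using the tests above for its kind. Return the accepted candidates, divided by $n$.\;
\caption{Confidence Set for Unbalanced Bernoulli}
\label{alg:main}
\end{algorithm}

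\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We analyze Algorithm~\ref{alg:main}, with $B$ and $C$ large enough.

The bisection in line 3 maintains a left entry with bit $1$ and a right entry with bit $0$. It needs no monotonicity and takes $O(\log n)$ tests. By Lemma~\ref{lem:central}(a), a candidate accepted without a test in line 4 has $P(g_k)\ge p_{\max}(k_a)\ge\alpha$. One rejected without a test has $p_{\max}(k)\le P(g_{k_b})<\alpha$. Only $O(1)$ entries remain. If $g_k$ is rejected for one of them, then $P(g_k)<\alpha\le1/2$, so Lemmas~\ref{lem:central}(b) and~\ref{lem:list} apply. Thus line 4 is correct and takes $O(n)$ tests, or $O(\log^2n)$ for rational $p$.

Line 5 is correct by Lemma~\ref{lem:onesided}. Since $\Delta_k\le m_k$, it bisects over $O(L)$ candidates, with $O(\log^2(L+2))$ tests per step. Its total is $O(\log^3(L+2))=O(\sqrt L)$. Line 6 is correct by Lemma~\ref{lem:outer} and takes $O(\sqrt L)$ tests by Lemma~\ref{lem:count}.

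In line 7, a small or outer candidate takes $O(1)$ tests. For a central candidate, either an accepted table is already known or $g_k$ is accepted. Only $O(1)$ components contain one-sided candidates. By Theorem~\ref{thm:components}(a), line 7 therefore takes $O(\sqrt L)$ tests. As $L=O(n)$ after line 1, the bounds on the number of tests follow.

For rational $p$, the law of $nT$ is a convolution of three shifted and scaled binomial laws on $O(n)$ points of $h\Z$. So a test takes $O(n\log n)$ time by the Fast Fourier Transform. Each $\hat A(k)$ takes $O(\log n)$ time by bisection on $\theta\in[0,\theta_1]$, and the lists in line 4 take $O(n\log n)$ time. This gives the running time.
\end{proof}

\section{Lower Bounds from Lopsided Data}
\label{sec:lower}

Fix a small constant $\eta>0$. Call the data \emph{lopsided} if $M\defeq N_{10}$ exceeds a large constant and $N_{11}+N_{01}\le\eta M$. The count $N_{00}$ is unrestricted. We have
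\begin{equation}\label{eq:start}
k_0-t=\frac{pM}{q}-N_{01}-\frac{N_{11}}p,\qquad
\Lambda_{k_0}(\theta)=(M+N_{01})\lambda\Bigl(\frac\theta q\Bigr)+N_{11}\lambda\Bigl(\frac{\theta}{pq}\Bigr).
\end{equation}
Also $m_{k_0}=M/q+O(\eta M)$. For small $\eta$, it follows that $t<k_0$ and $\Delta_{k_0}\ge pm_{k_0}/2$. Each switch raises $\Delta_k$ by $1$ and $m_k$ by at most $1/p$, so $\Delta_k\ge pm_k/2$ for all $k$. Since $m_k\ge M$, this and \eqref{eq:range} show that \emph{every candidate is outer}.

\subsection{An Interior Peak}

On $[k_0,k_0+M]$ the greedy table switches units of class 1, and the slope function is
\[
f(\theta)=\theta-\lambda\Bigl(\frac\theta{pq}\Bigr)+\lambda\Bigl(\frac\theta q\Bigr)=\int_{\theta/q}^{\theta/(pq)}\bigl(2p-b(u)\bigr)\,du.
\]
It is positive at $\theta=pqu^\circ$ and negative at $\theta=qu^\circ$. So it has a zero $\theta^*$, depending only on $p$, with
\begin{equation}\label{eq:straddle}
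b(\theta^*/q)<2p<b(\theta^*/(pq)).
\end{equation}
This step needs imbalance, since $u^\circ$ exists only when $2p<1$. By \eqref{eq:transversal}, $\beta\defeq-f'(\theta^*)$ is positive. Define
\begin{equation}\label{eq:peak}
H\defeq\theta^*\Delta_{k_0}-\Lambda_{k_0}(\theta^*),\qquad
k^*\defeq k_0+\frac{\Delta_{k_0}-\Lambda_{k_0}'(\theta^*)}{\beta}.
\end{equation}

\begin{lemma}\label{lem:peak}
There is a constant $c_2>0$ such that, for lopsided data, $k^*-k_0\in[2c_2M,(1-2c_2)M]$, and $J$ attains its minimum at $k^*$, with $J(k^*)=H\asymp M$. For $|x-k^*|\le c_2M$,
\[
\theta_x=\theta^*+O(|x-k^*|/M),\qquad J''(x)\asymp1/M.
\]
\end{lemma}

\begin{proof}
On $[k_0,k_0+M]$, the function $\gamma(x)=\Lambda_x'(\theta^*)-\Delta_x$ is affine with slope $\beta$. Its values at the two ends are
\[
\gamma(k_0)=\frac Mq\Bigl(b\Bigl(\frac{\theta^*}q\Bigr)-2p\Bigr)+O(\eta M),\qquad
\gamma(k_0+M)=\frac M{pq}\Bigl(b\Bigl(\frac{\theta^*}{pq}\Bigr)-2p\Bigr)+O(\eta M).
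\]
By \eqref{eq:straddle}, for small $\eta$ the first is at most $-cM$ and the second is at least $cM$. So the zero of $\gamma$, which is $k^*$, lies at distance $\Omega(M)$ from both ends.

The equation $\gamma(k^*)=0$ says that $\theta_{k^*}=\theta^*$. Hence $J'(k^*)=f(\theta^*)=0$, and $k^*$ minimizes the convex function $J$. Since $f(\theta^*)=0$, the quantity $\theta^*\Delta_x-\Lambda_x(\theta^*)$ is constant on $[k_0,k_0+M]$. So $H=J(k^*)\asymp m_{k^*}\asymp M$. On this interval $\Lambda_x''(\theta_x)\asymp M$, and \eqref{eq:derivatives} gives $d\theta_x/dx=O(1/M)$. For small $c_2$ we thus have $|f'(\theta_x)|\asymp1$ when $|x-k^*|\le c_2M$, and the formula for $J''$ completes the proof.
\end{proof}

\subsection{Lattice Oscillation near the Peak}

Let $p=r/s$ be rational. Define $\rho_k\in[0,h)$ by $2k+\rho_k\in h\Z$. We have $2k/h=2kr(s-r)/s$, where $s\ge3$ is coprime to $r(s-r)$. Hence
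\begin{equation}\label{eq:residues}
\rho_k=0\ \text{ if }k\equiv0\pmod s,\qquad \rho_k\ge h/s\ \text{ if }k\equiv1\pmod s.
\end{equation}
The next lemma is a lattice expansion of the kind introduced by \citet{bahadur1960}, carried through the maximum over tables.

\begin{lemma}\label{lem:oscillation}
Let $p$ be rational and the data lopsided. There is a number $P^*\asymp e^{-H}/\sqrt M$, independent of $N_{00}$, such that every candidate with $|k-k^*|\le c_2M$ satisfies
\[
\log p_{\max}(k)=\log P^*-\bigl(J(k)-H\bigr)-\theta^*\rho_k+O\Bigl(\frac{1+|k-k^*|}{M}\Bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:outer}, it suffices to consider tables with $d(v)=O(1)$. By Lemma~\ref{lem:peak}, these have $v_{11},v_{01}\ge cM$ and $m(v)\asymp M$, so Lemma~\ref{lem:local} applies. With $\theta=\theta_k$, we have $\Lambda_v'(\theta)=\Delta_k+O(1)$ and $\Lambda_v''(\theta)=\Lambda_k''(\theta)+O(1)$.

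Since $\Delta_k=k-t$ and $t\in h\Z$, the points of $h\Z-k$ at or above $\Delta_k$ are $\Delta_k+\rho_k+jh$ for $j\ge0$. Lemma~\ref{lem:local} estimates the tilted mass of the $j$th point with relative error $O((1+j^2)/M)$. Summing in \eqref{eq:tilt} gives
\[
\Pr(S_v\ge\Delta_k)=e^{\Lambda_v(\theta)-\theta\Delta_k}\,
\frac{h\,\phi(0)\,e^{-\theta\rho_k}}{(1-e^{-\theta h})\sqrt{\Lambda_k''(\theta)}}\,\bigl(1+O(1/M)\bigr).
\]
By \eqref{eq:skew}, the other tail is at most $e^{\Lambda_v(-\theta)-\theta\Delta_k}\le e^{\Lambda_v(\theta)-\theta\Delta_k-cM}$. So the same expansion holds for $P(v)$.

Apart from the error term, only the first factor depends on $v$. By Lemma~\ref{lem:greedy}, its maximum is $e^{-J(k)}$, attained at $g_k$. Finally, Lemma~\ref{lem:peak} gives $\theta=\theta^*+O(|k-k^*|/M)$, and hence $\Lambda_k''(\theta)=\Lambda_{k^*}''(\theta^*)+O(|k-k^*|)$. The claim follows with
\[
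P^*\defeq\frac{h\,\phi(0)\,e^{-H}}{(1-e^{-\theta^*h})\sqrt{\Lambda_{k^*}''(\theta^*)}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:components}(b)]
If $L$ is below a constant, one component is enough, and data with all outcomes zero give $0\in\cI_\alpha$. So assume that $L$ is large.

Put $\delta=\theta^*h/s$. Consider the lopsided data with $N_{10}=M$ and $N_{11}=N_{01}=\lfloor\eta M/2\rfloor$, and with all remaining units in $N_{00}$. By \eqref{eq:start} and \eqref{eq:peak}, $H$ is linear in $(N_{11},N_{01},N_{10})$. So $-\log P^*\asymp M$, and $\log P^*$ changes by $O(1)$ when $M$ increases by one. Choose the largest $M$ with $P^*\ge e^\delta\alpha$. Then
\[
M\asymp L,\qquad y\defeq\log(P^*/\alpha)\in[\delta,C].
\]
If $\alpha\ge e^{-cn}$ with $c$ small, these data fit in $n$ units.

Let $W$ be the interval of real $x>k^*$ on which
\[
y-2\delta/3\le J(x)-H\le y-\delta/3.
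\]
By Lemma~\ref{lem:peak}, $J(x)-H\asymp(x-k^*)^2/M$ near $k^*$. So $W$ lies within $O(\sqrt M)$ of $k^*$, where $J'=O(M^{-1/2})$. Hence $W$ has length $\Omega(\sqrt M)$. On $W$, the error in Lemma~\ref{lem:oscillation} is $O(M^{-1/2})$, which is less than $\delta/3$ in absolute value. By \eqref{eq:residues}, each $k\in W$ with $k\equiv0\pmod s$ has
\[
\log p_{\max}(k)>\log P^*-(y-\delta/3)-\delta/3=\log\alpha,
\]
and each $k\in W$ with $k\equiv1\pmod s$ has
\[
\log p_{\max}(k)<\log P^*-(y-2\delta/3)-\delta+\delta/3=\log\alpha.
\]
So the multiples of $s$ in $W$ lie in distinct components, and there are $\Omega(\sqrt L)$ of them.
\end{proof}

\subsection{The Query Lower Bound}

We now move the peak across the grid, while keeping its height nearly fixed and revealing nothing to the search procedure.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Suppose we have $D$ instances that give the procedure the same input and whose confidence sets are nonempty and pairwise disjoint. Fix the random bits of a procedure that makes at most $\nu$ queries, and answer every query by $0$. The queried points meet at most $\nu$ of the sets. On all other instances the procedure behaves identically, so it is correct on at most one of them. Averaging over the random bits gives $(\nu+1)/D\ge2/3$. It therefore suffices to find $\Omega(\sqrt n)$ such instances with a common $\alpha$ for (a), and $\Omega(n)$ instances for (b).

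Let $\omega=\theta^*/(pq)$ and $\kappa=q/p+q\lambda(\omega)/\theta^*$. Put $n'=\lfloor n/2\rfloor$ and $i_{\max}=\lfloor cn\rfloor$ for a small $c$. For $0\le i\le i_{\max}$, let $u_i=\lfloor\kappa(i_{\max}-i)\rfloor$, and define the $i$th data set by
\[
N_{11}=i,\qquad N_{01}=u_i,\qquad N_{10}=n'-u_i,\qquad N_{00}=n-n'-i.
\]
All these data sets are lopsided with $M\asymp n$. All have $k_0=-n'$ and $t<k_0$, so they give the procedure the same input. By \eqref{eq:start} and \eqref{eq:peak}, there are numbers $a,a'$ independent of $i$ such that
\[
H_i=a-\frac{\theta^*}{q}(u_i+\kappa i),\qquad
\beta k_i^*=a'-\frac{u_i+\kappa i}{q}-\frac{G(\omega)}{\theta^*}\,i.
\]
The sum $u_i+\kappa i$ varies by at most one, and $G(\omega)>0$. So, for a constant $c_3>0$,
\begin{equation}\label{eq:moving}
H_i=H_0+O(1),\qquad k_i^*=k_0^*-c_3\,i+O(1).
\end{equation}
Every candidate is outer and has $m_k\asymp n$. Lemma~\ref{lem:outer} gives $p_{\max}(k)\asymp e^{-J(k)}/\sqrt n$ on the whole grid. Let $\alpha_i$ be the largest value of $p_{\max}$ for the $i$th data set. By Lemma~\ref{lem:peak} and \eqref{eq:moving}, $\alpha_i\asymp e^{-H_0}/\sqrt n$.

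For (a), take $\alpha=\min_i\alpha_i$. Every confidence set is then nonempty. A candidate accepted for the $i$th data set has $J(k)\le H_i+O(1)$. By Lemma~\ref{lem:peak} and convexity, it lies within $O(\sqrt n)$ of $k_i^*$. By \eqref{eq:moving}, indices spaced $C\sqrt n$ apart give $\Omega(\sqrt n)$ pairwise disjoint sets.

For (b), use $\alpha=\alpha_i$ with the $i$th data set. The confidence set is again nonempty and within $O(\sqrt n)$ of $k_i^*$. Applying Lemma~\ref{lem:oscillation} at a multiple of $s$ nearest to $k_i^*$ gives $\log\alpha_i\ge\log P_i^*-O(1/n)$. Applying it at an accepted $k$, and using $\rho_k\geq0$, then gives
\[
\frac{c\,(k-k_i^*)^2}{n}\le J(k)-H_i\le\frac{C(1+|k-k_i^*|)}{n}.
\]
Hence $|k-k_i^*|=O(1)$. By \eqref{eq:moving}, indices spaced a large constant apart give $\Omega(n)$ pairwise disjoint sets.
\end{proof}

\section{A Numerical Example}
\label{sec:example}

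The interior peak and the oscillation are already visible in a small experiment at the $95\%$ level. Let $p=1/3$ and $n=10$, and suppose every unit is assigned to control and has outcome $1$. Then $T^{\obs}=-1.5$. The candidate $k=j-10$ has the single feasible table $(j,0,10-j,0)$, so
\[
p_{\max}(k)=(2/3)^{10}+\Pr\bigl(3X+X'\ge(4j+20)/3\bigr),
\]
where $X\sim\Bin(j,1/3)$ and $X'\sim\Bin(10-j,1/3)$ are independent. Table~\ref{tab:example} lists the exact values. The confidence set is
\[
\cI_{0.05}=\{-0.9\}\cup\{-0.7,-0.6\}\cup\{-0.3\}.
\]
It has three components and excludes the grid point nearest to the estimate.

\begin{table}[!ht]
\centering
\small
\caption{Maximum $p$-values for $p=1/3$ and $N_{10}=n=10$. Values of at least $0.05$ are in bold.}
\label{tab:example}
\begin{tabular}{|c|ccccccccccc|}
\hline
$k$&$-10$&$-9$&$-8$&$-7$&$-6$&$-5$&$-4$&$-3$&$-2$&$-1$&$0$\\ \hline
$3^{10}p_{\max}$&2185&3913&2789&3229&3641&2617&2617&3025&2185&2185&2185\\
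$p_{\max}$&.037&\textbf{.066}&.047&\textbf{.055}&\textbf{.062}&.044&.044&\textbf{.051}&.037&.037&.037\\ \hline
\end{tabular}
\end{table}

\appendix

\section{Missing Proofs}
\label{sec:appendix}

\subsection{Missing Proofs in Section~\ref{sec:tools}}

We drop the subscript $v$ in this subsection.

\begin{proof}[Proof of Lemma~\ref{lem:cramer}]
We have $\Lambda'(0)=0$ and $\Lambda''\asymp m$ on $[-1,1]$. So for $|x|\le cm$, the solution of $\Lambda'(\theta)=x$ has $|\theta|\le1$ and $|\theta|\asymp|x|/m$. Also $I(x)=\int_0^\theta u\Lambda''(u)\,du\asymp x^2/m$.

Let $0<x\le cm$, $\sigma^2=\Lambda''(\theta)$, and $z=z(x)=\sqrt{2I(x)}$. Since $\Lambda'''=O(m)$, we have $z^2=\theta^2\sigma^2(1+O(\theta))$. Therefore
\[
z\asymp\theta\sigma,\qquad |z-\theta\sigma|=O(\theta z),\qquad z'(x)=\theta/z\asymp m^{-1/2}.
\]
Put $Q(u)=\int_0^\infty e^{-uy}\phi(y)\,dy=e^{u^2/2}\bar\Phi(u)$. The function $y\mapsto e^{-\theta y}\mathbf 1\{y\ge0\}$ has total variation $2$. So \eqref{eq:tilt} and \eqref{eq:be} give
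\[
\Pr(S\ge x)=e^{-z^2/2}\bigl(Q(\theta\sigma)+O(m^{-1/2})\bigr).
\]
As $|Q'(u)|\le u^{-2}$, we have $|Q(\theta\sigma)-Q(z)|=O(\theta/z)=O(m^{-1/2})$. Hence there is a constant $B$ such that
\begin{equation}\label{eq:signedroot}
|\Pr(S\ge x)-\bar\Phi(z(x))|\le B\,\phi(z(x))/\sqrt m .
\end{equation}
This also holds at $x=0$, directly by \eqref{eq:be}.

Let $\delta=2B/\sqrt m$, $z_1=z(y-C_0)$, and $z_2=z(y)$. Since $z'\asymp m^{-1/2}$, we can choose $C_0$ so that $z_2-z_1\ge\delta$. Since $\delta z_2=O(y/m)$, we can choose $\eps_0$ so that $\delta z_2\le\log2$. Then
\[
\bar\Phi(z_1)-\bar\Phi(z_2)\ge\delta\phi(z_1+\delta)\ge\max\{\delta\phi(z_2),\ \delta\phi(z_1)/2\}.
\]
With \eqref{eq:signedroot}, this gives $\Pr(S\ge y)\le\bar\Phi(z_1)$ and $\Pr(S\ge y-C_0)\ge\bar\Phi(z_2)$. The same argument applies to $-S$. Adding the two tails proves both inequalities of the lemma, except for the second when $y=C_0$. In that case its right side equals $1$, and it holds trivially.
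\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $x=y-\Lambda'(\theta)$ and $\sigma^2=\Lambda''(\theta)$, and let $\psi$ be the characteristic function of $S-\Lambda'(\theta)$ under $\Pr_\theta$. Fourier inversion gives
\[
\Pr\nolimits_\theta(S=y)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\operatorname{Re}\bigl(\psi(u)e^{-\mathrm iux}\bigr)\,du.
\]
For a small constant $u_0$ and $|u|\le u_0$, Taylor expansion of the logarithm of each factor of $\psi$ gives
\[
\log|\psi(u)|=-\sigma^2u^2/2+O(mu^4)\le-cmu^2,\qquad \arg\psi(u)=O(m|u|^3).
\]
In this range, the integrand is therefore
\[
|\psi(u)|\cos(\arg\psi(u)-ux)=e^{-\sigma^2u^2/2}+O\bigl((mu^4+m^2u^6+x^2u^2)e^{-cmu^2}\bigr).
\]
Its integral over $|u|\le u_0$ is $\sqrt{2\pi}/\sigma+O((1+x^2)m^{-3/2})$.

Now let $u_0\le|u|\le\pi/h$. A unit of weight $w$ contributes a factor of modulus at most $\exp(-c\sin^2(uw/2))$ to $\psi$. The integers $r$, $s-r$, and $s$ are pairwise coprime. So for two distinct nonzero weights $w,w'$, the sum $\sin^2(uw/2)+\sin^2(uw'/2)$ has no zero in this range, and it is bounded below by a positive constant. Two such weights each occur at least $K\log m$ times. Hence $|\psi(u)|\le m^{-cK}\le m^{-2}$ for large $K$. This proves the expansion.

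For $0<y\le\eps_0m$ in the coset, choose $\theta$ with $\Lambda'(\theta)=y$. By Lemma~\ref{lem:cramer}, $cy/m\le\theta\le1$. Then
\[
\frac{\Pr(S=y+h)}{\Pr(S=y)}=e^{-\theta h}\,\frac{\Pr_\theta(S=y+h)}{\Pr_\theta(S=y)}\le e^{-chy/m}\bigl(1+O(1/m)\bigr).
\]
This is at most $1$ once $y$ exceeds a constant. The argument for negative $y$ is the same.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:upper}}

\begin{proof}[Proof of the third claim of Lemma~\ref{lem:onesided}]
Write $S=S_{g_k}$, $m=m_k$, and $\Delta=\Delta_k$. There is a constant $B\ge1$ such that, for every $\theta$,
\begin{equation}\label{eq:smallball}
\Pr\nolimits_\theta(|S-\Lambda_k'(\theta)|\le B)\ge c/\sqrt m.
\end{equation}
Indeed, if the tilted standard deviation $\sigma$ is at most $B/2$, this follows from Chebyshev's inequality. Otherwise \eqref{eq:be} bounds the probability below by $(2B\phi(2)-2C)/\sigma$, and we take $B$ large and use $\sigma=O(\sqrt m)$.

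We claim that some $\theta\in[c,2\log m]$ satisfies
\begin{equation}\label{eq:window}
\Pr\nolimits_\theta(\Delta\le S\le\Delta+2B)\ge c/\sqrt m.
\end{equation}
Let $\bar\theta=2\log m$. If $\Lambda_k'(\bar\theta)\ge\Delta+B$, choose $\theta\le\bar\theta$ with $\Lambda_k'(\theta)=\Delta+B$ and apply \eqref{eq:smallball}. Here $\theta\ge c$ because $\Delta>pm$.

Otherwise take $\theta=\bar\theta$. Under $\Pr_\theta$, each unit of nonzero weight is assigned to control with probability at most $(q/p)m^{-2}$, and there are at most $m$ such units. For large $m_0$, it follows that $\Pr_\theta(S=qm)\ge1/2$ and $qm\le\Lambda_k'(\theta)+1\le\Delta+2B$. Since $qm\ge\Delta$ by \eqref{eq:range}, the claim \eqref{eq:window} holds in this case too.

By \eqref{eq:tilt} and \eqref{eq:window},
\[
P(g_k)\ge c\,m^{-1/2}e^{-2B\theta}e^{\Lambda_k(\theta)-\theta\Delta}\ge m^{-C}e^{\Lambda_k(\theta)-\theta\Delta}.
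\]
For any $v$ feasible at $k$, Lemma~\ref{lem:greedy} now gives
\[
P(v)=\Pr(S_v\ge\Delta)\le e^{\Lambda_v(\theta)-\theta\Delta}\le m^Ce^{-c\,d(v)}P(g_k).
\]
A maximizer has $P(v)\ge P(g_k)$, and therefore $d(v)=O(\log m)$.
\end{proof}

\end{document}
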